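# The price of exchange in adaptive discretization for multi-response D-optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of iterations of the two strict adaptive discretization algorithms of Schmid, Seufert and Bortz, for the D-criterion and exactly solved subproblems. For models with $d$ parameters and arbitrarily many outputs, and for tolerances $1\le\varepsilon\le d$, this number is $\Theta(d\log\log d+d^2/\varepsilon)$ if all discretization points are kept, and $\Theta(d\log d+d^2/\varepsilon)$ if points of zero weight are discarded. So it is bounded independently of the model and of the initial discretization, and discarding is slower in the worst case at coarse tolerances. For the discarding algorithm started from at most $d$ points, we also find the dependence on the number $r\le d$ of outputs, namely $\Theta(d\log r+d\log^*d+d^2/\varepsilon)$. The upper bounds hold for all $0<\varepsilon\le d$. The lower bounds come from explicit linear models on finite design spaces.

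## 1 Introduction

This paper is about the number of iterations needed to compute a locally D-optimal design. A model with $d$ parameters and $r$ outputs assigns to each point $x$ of a design space $X$ a positive semidefinite $d\times d$ information matrix $m(x)$ of rank at most $r$. The task is to solve
$$\min_{\xi\in\Xi(X)}-\log\det M(\xi),\qquad M(\xi):=\int_X m(x)\,\mathrm d\xi(x),\tag{1.1}$$
where $\Xi(X)$ is the set of probability measures, or designs, on $X$.

Adaptive discretization algorithms solve (1.1) on a finite set $X^k$ and then add a worst violator of the optimality condition to that set. The algorithm *without exchange* keeps all old points. The algorithm *with exchange*, which goes back to Yang, Biedermann and Tang [14], keeps only those of positive weight. Schmid, Seufert and Bortz [12] prove the same estimates for both: an error bound $C/k$ and, for finite $X$ under additional assumptions, a linear rate. Their constants involve the initial error, a local smoothness constant and the geometry of $m(X)$. This leaves open which of these dependencies are necessary, and whether exchange costs anything.

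The closest earlier results concern the vertex-direction (Frank–Wolfe) algorithm. For a single output, Khachiyan [7] obtained a bound that depends only on $d$, $|X|$ and the tolerance $\varepsilon$. Kumar and Yıldırım [9] removed $|X|$ by a special initialization, with which $O(d\log\log d+d^2/\varepsilon)$ iterations suffice [13]. Recent high-accuracy methods use this initialization as well [11]. For arbitrary rank, Zhao and Freund [15] give the bound $O((h_0+d)\log h_0+d^2/\varepsilon)$, where $h_0$ is the initial error. The bound in [10] for multinomial logit models also depends on $h_0$. None of these works gives a matching lower bound for the $\varepsilon$-independent term.

### 1.1 Contributions of this paper

We answer both questions for the D-criterion with exactly solved subproblems. Let $K_{\rm keep}(d,\varepsilon)$ and $K_{\rm ex}(d,\varepsilon)$ be the worst-case iteration numbers without and with exchange, over all models with $d$ parameters and all admissible initial discretizations. For large $d$ and $1\le\varepsilon\le d$, we show that
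$$K_{\rm keep}(d,\varepsilon)=\Theta\Big(d\log\log d+\frac{d^2}{\varepsilon}\Big),\qquad K_{\rm ex}(d,\varepsilon)=\Theta\Big(d\log d+\frac{d^2}{\varepsilon}\Big).\tag{1.2}$$
These tolerances correspond to certified efficiencies between $1/2$ and $d/(d+1)$. The two orders differ whenever $\varepsilon$ is of larger order than $d/\log d$, and in particular at every fixed efficiency in this range.

We also identify the source of the factor $\log d$. Let $K_{\rm ex}(d,r,\varepsilon)$ be the worst case over models with at most $r\le d$ outputs and initial discretizations with at most $d$ points. In the same range of $d$ and $\varepsilon$,
$$K_{\rm ex}(d,r,\varepsilon)=\Theta\Big(d\log r+d\log^*d+\frac{d^2}{\varepsilon}\Big).\tag{1.3}$$

For the sublinear estimate of [12], this means that the constant can be replaced by an absolute multiple of $d^2$ after an initial phase. The worst-case length of that phase has order $d\log\log d$ without exchange and $d\log d$ with exchange (Corollary 4.7).

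Some ingredients are known. Lemmas 2.5 and 2.6 follow [7, 13], and Proposition 4.4 adapts the usual sparsity argument for Frank–Wolfe methods [6]. The telescoping of determinants in Lemma 3.1 is familiar from [1], and a related determinant argument for greedy algorithms appears in [4].

### 1.2 Conventions on notation

We write $\preceq$ for the Löwner order and $I$ for the identity matrix. Logarithms are natural, $\log^{(i)}$ is the $i$-fold iterated logarithm, and $\log^*d$ is the least $i$ with $\log^{(i)}d\le1$. The letters $c,C$ denote positive absolute constants whose values may change. The constants in $O$ and $\Theta$ are absolute as well.

## 2 Setting and preliminaries

In this section, we state the algorithms and collect the elementary facts used later.

### 2.1 Setting

A *problem* is a triple $(X,m,X^0)$ satisfying the following condition.

**Condition 2.1.** $X$ is a compact metric space, $m$ is a continuous map from $X$ to the positive semidefinite $d\times d$ matrices, and $X^0\subset X$ is a finite set with $\sum_{x\in X^0}m(x)\succ0$.

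We assume $d\ge3$, except for trivial summands in direct sums. If $X$ is finite and $\operatorname{rk}m(x)\le r$, we can write $m(x)=J(x)^\top J(x)$ with $J(x)\in\mathbb R^{r\times d}$. The problem then comes from the linear model $J(x)\theta$ with $r$ outputs and unit error covariance.

**Algorithm 2.2** (without exchange). For $k=0,1,\dots$, perform the following steps.

1. Compute an optimal design $\xi^k$ on $X^k$, and set $A_k:=dM(\xi^k)$.
2. Compute a maximizer $x^k\in X$ of the *leverage* $\ell_k(x):=\operatorname{tr}(A_k^{-1}m(x))$, and set $\gamma_k:=\ell_k(x^k)$.
3. If $\gamma_k\le1+\varepsilon/d$, terminate. Otherwise set $X^{k+1}:=X^k\cup\{x^k\}$.

**Algorithm 2.3** (with exchange). Proceed as above, but with $X^{k+1}:=\operatorname{supp}\xi^k\cup\{x^k\}$.

The sensitivity function of the D-criterion is $d(1-\ell_k)$. So these are the two strict algorithms of [12] with vanishing subproblem tolerances. Ties may be broken arbitrarily.

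It is convenient to let a run continue forever and to define
$$k_\varepsilon:=\min\{k:\gamma_k\le1+\varepsilon/d\}.$$
The quantities in (1.2) and (1.3) are the suprema of $k_\varepsilon$ over the respective problems and runs. We write $m_k:=m(x^k)$ and $h_k:=\log\det M(\xi^*)-\log\det M(\xi^k)$, where $\xi^*$ is optimal on $X$. Note that $\gamma_k\ge\int\ell_k\,\mathrm d\xi^k=1$.

### 2.2 Some technical preliminaries

**Lemma 2.4.** Let $\xi$ be a design on a compact set $Y\subset X$ with $A:=dM(\xi)\succ0$. Then $\xi$ is optimal on $Y$ if and only if $\operatorname{tr}(A^{-1}m(x))\le1$ for all $x\in Y$. All optimal designs on $Y$ have the same information matrix. If $Y$ is finite and $\xi$ is optimal, then every $x\in\operatorname{supp}\xi$ satisfies
$$\operatorname{tr}(A^{-1}m(x))=1\qquad\text{and}\qquad d\,\xi(\{x\})\le\operatorname{rk}m(x).$$

*Proof.* All but the last inequality is the equivalence theorem [8, 5]. For that inequality, note that $d\,\xi(\{x\})A^{-1/2}m(x)A^{-1/2}\preceq I$ and take traces. ∎

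Replacing $m$ by $TmT^\top$ with an invertible $T$ changes neither the runs nor $\ell_k$ and $h_k$. In proving upper bounds, we may therefore assume $dM(\xi^*)=I$. Then
$$\operatorname{tr}m(x)\le1,\qquad \frac{\operatorname{tr}A_k^{-1}}d=\int\ell_k\,\mathrm d\xi^*\le\gamma_k,\qquad h_k=-\log\det A_k\le d\log\gamma_k.\tag{2.1}$$
The first relation is Lemma 2.4, and the last is the inequality of arithmetic and geometric means.

**Lemma 2.5.** Both algorithms satisfy
$$h_k-h_{k+1}\ge\log\gamma_k-1+1/\gamma_k,\tag{2.2}$$
$$\log\det A_{k+1}\ge\log\det(A_k+m_k)-1.\tag{2.3}$$

*Proof.* The design $(1-\alpha)\xi^k+\alpha\delta_{x^k}$ lives on $X^{k+1}$. Since $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$, we get
$$\det A_{k+1}\ge\det\big((1-\alpha)A_k+\alpha d\,m_k\big)\ge(1-\alpha)^{d-1}(1-\alpha+\alpha d\gamma_k)\det A_k.$$
The first inequality with $\alpha=1/(d+1)$ gives (2.3). For $\alpha=(\gamma_k-1)/(d\gamma_k-1)$, we have $1-\alpha+\alpha d\gamma_k=\gamma_k$ and $(1-\alpha)^{d-1}\ge e^{-1+1/\gamma_k}$. This gives (2.2). ∎

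**Lemma 2.6.** If $\gamma_k\le\Gamma$ with $\Gamma\ge3$, and $0<\varepsilon\le d$, then both algorithms satisfy $k_\varepsilon\le k+C(d\log\log\Gamma+d^2/\varepsilon)$.

*Proof.* Suppose $\gamma_j\le e^{2t}$, so that $h_j\le2dt$. By (2.2), every iteration with $\gamma>e^t$ lowers the error by at least $t-1+e^{-t}\ge t^2/(2+t)$. Hence $\gamma\le e^t$ occurs after at most $2d+4d/t$ further iterations.

Let $t_0:=\log(1+\varepsilon/d)\ge\varepsilon/(2d)$ and $n:=\lceil\log_2(t_0^{-1}\log\Gamma)\rceil$. Apply the above with $t=2^it_0$ for $i=n-1,\dots,0$. This takes at most $2dn+8d/t_0$ iterations. ∎

We say that a problem *needs $N$ steps* of an algorithm if $\gamma_k>2$ for all $k<N$ in every run. This implies $k_\varepsilon\ge N$ for all $\varepsilon\le d$.

The *direct sum* of problems $(X_\beta,m_\beta,X^0_\beta)$ of dimensions $d_\beta$ is the problem on the disjoint union of the $X_\beta$ in which $m_\beta$ acts on the $\beta$-th summand of $\bigoplus_\beta\mathbb R^{d_\beta}$. We can raise the dimension of a problem by adding one-dimensional summands with one point each.

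**Lemma 2.7.** For a direct sum, $\xi^k=\sum_\beta(d_\beta/d)\xi^k_\beta$ with $\xi^k_\beta$ optimal on $X^k\cap X_\beta$. The leverage of a point equals its leverage within its summand. If summand $\beta$ needs $N_\beta$ steps, with unique optimal designs during these steps, then the sum needs $\sum_\beta N_\beta$ steps.

*Proof.* Designs of the stated form have $dM=\bigoplus_\beta d_\beta M(\xi_\beta^k)$, and are optimal by Lemma 2.4. Every optimal design has this matrix. Integrating $\ell_k$ over $X_\beta$ shows that it gives $X_\beta$ the mass $d_\beta/d$, so it is of the stated form.

Each iteration thus performs one iteration in the summand containing $x^k$. By uniqueness, it does not change the design of any other summand that has made fewer than $N_\beta$ steps. As long as $k<\sum_\beta N_\beta$, some summand has made fewer than $N_\beta$ steps, and so $\gamma_k>2$. ∎

## 3 Upper bounds on the number of iterations

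In this section, we show that within $2d$ iterations $\gamma_k$ drops to a level that does not depend on the initial discretization. We use the normalization (2.1) throughout.

### 3.1 A lemma on increasing matrix sequences

The matrices $A_k$ need not increase in the Löwner order. We will compare them with a sequence that does.

**Lemma 3.1.** Let $\rho\ge1$ and $B>0$. Let $W_0,\dots,W_{2d}\succ0$ and $v_0,\dots,v_{2d-1}\in\mathbb R^d$ satisfy $W_j+v_jv_j^\top\preceq W_{j+1}$ and $\operatorname{tr}W_{2d}\le3\rho d$. Suppose that $A_j\preceq W_j$ for $j<2d$ and that
$$\sum_{j<2d}\log(1+v_j^\top W_j^{-1}v_j)\ge\sum_{j<2d}\log(\gamma_j/B).\tag{3.1}$$
Then
$$\min_{j<2d}\gamma_j\le4\rho B^2(1+\vartheta)^2,\qquad\text{where }\vartheta:=\min\{d,\log(3\rho\gamma_0)\}.$$

*Proof.* Set $\Gamma:=\min_{j<2d}\gamma_j$ and $s:=1/\Gamma\le1$. Also set $\tau_j:=\operatorname{tr}(W_j^{-1})/d$ and $q_j:=1-\tau_{j+1}/\tau_j\in[0,1]$. By (2.1), $\tau_j\le\gamma_j$ for $j<2d$.

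As a first step, we estimate one term of (3.1). Let $W':=W_j+v_jv_j^\top$. Then $W_j^{-1}=W'^{-1}+uu^\top$ for a vector $u$ with
$$|u|^2=\operatorname{tr}W_j^{-1}-\operatorname{tr}W'^{-1}\le d\tau_jq_j.$$
Since $s\gamma_j\ge1$, it follows that
$$\frac{\det(I+sW_j^{-1})}{\det(I+sW'^{-1})}\le1+s|u|^2\le s\gamma_j(1+dq_j).$$
Using $\det(W+sI)=\det W\cdot\det(I+sW^{-1})$, we obtain
$$1+v_j^\top W_j^{-1}v_j=\frac{\det W'}{\det W_j}\le s\gamma_j(1+dq_j)\,\frac{\det(W_{j+1}+sI)}{\det(W_j+sI)}.\tag{3.2}$$

As a second step, we multiply these estimates. We have $\tau_{2d}\ge d/\operatorname{tr}W_{2d}\ge1/(3\rho)$, and therefore
$$\sum_{j<2d}q_j\le\min\{2d,\log(\tau_0/\tau_{2d})\}\le2\vartheta.$$
Hence $\prod_j(1+dq_j)\le(1+\vartheta)^{2d}$. The determinant quotients in (3.2) multiply to at most $((3\rho+s)/s)^d\le(4\rho\Gamma)^d$. So (3.1) gives
$$B^{-2d}\le\Gamma^{-2d}(1+\vartheta)^{2d}(4\rho\Gamma)^d,$$
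which is the assertion. ∎

The vectors $v_j$ will be multiples of the following ones. Suppose $\operatorname{rk}m_j\le r$. Let $\mu$ be the largest eigenvalue of $A_j^{-1/2}m_jA_j^{-1/2}$, let $e$ be a corresponding unit eigenvector, and set $z_j:=\sqrt\mu A_j^{1/2}e$. Then
$$m_j-z_jz_j^\top\succeq0,\qquad\operatorname{rk}(m_j-z_jz_j^\top)\le r-1,\qquad z_j^\top A_j^{-1}z_j\ge\gamma_j/r.\tag{3.3}$$

### 3.2 A bound for the algorithm without exchange

**Theorem 3.2.** For every problem and every $0<\varepsilon\le d$, Algorithm 2.2 satisfies $k_\varepsilon\le C(d\log\log d+d^2/\varepsilon)$.

*Proof.* Set $W_j:=d(A_0+\sum_{i<j}m_i)$. Every $x\in X^0$ has $\ell_0(x)\le1$ and hence $m(x)\preceq A_0$. So $m(x)\preceq W_j/d$ for all $x\in X^j$, which gives $A_j\preceq W_j$. Also, $\operatorname{tr}W_{2d}\le3d^2$.

Since no point is discarded, Lemma 2.4 yields $\operatorname{tr}(A_j^{-1}W_j)\le d(d+j)$. Thus $W_j\preceq3d^2A_j$ for $j<2d$. By (3.3) with $r=d$, the vectors $v_j:=\sqrt d\,z_j$ satisfy $v_j^\top W_j^{-1}v_j\ge\gamma_j/(3d^2)$.

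Lemma 3.1 with $\rho=d$ and $B=3d^2$ now gives $\min_{j<2d}\gamma_j\le144d^7$. Lemma 2.6 concludes the proof. ∎

### 3.3 A bound in terms of the number of outputs

With exchange, discarded points can regain a large leverage, so the above proof of $W_j\preceq3d^2A_j$ fails. We compare determinants instead.

**Proposition 3.3.** Suppose $\operatorname{rk}m(x)\le r\le d$ on $X$, and set $\rho:=\min\{d,\ r\max\{1,|X^0|/d\}\}$. Then both algorithms satisfy
$$\min_{j<2d}\gamma_j\le30\rho^{2r+2}\big(1+\min\{d,\log(3\rho\gamma_0)\}\big)^2.$$

*Proof.* Set $W_0:=dA_0$ if $\rho=d$, and $W_0:=r\sum_{x\in X^0}m(x)$ otherwise. Let $W_{j+1}:=W_j+\rho m_j$ and $v_j:=\sqrt\rho\,z_j$.

We have $A_j\preceq W_j$ for all $j$. For $\rho=d$ this follows as in the previous proof. Otherwise it follows from the weight bound in Lemma 2.4 and $r\le\rho$. In both cases $\operatorname{tr}W_{2d}\le3\rho d$ and $\operatorname{tr}(A_0^{-1}W_0)\le\rho d$. Consequently,
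$$\det A_{2d}\le\det W_{2d}\qquad\text{and}\qquad\det W_0\le\rho^d\det A_0.\tag{3.4}$$

For $P\succ0$ and $N\succeq0$, let
$$G(P,N):=\log\det(P+N)-\log\det P=\log\det(I+N^{1/2}P^{-1}N^{1/2}).$$
This is antitonic in $P$, and $G(P,\rho N)\le G(P,N)+\operatorname{rk}(N)\log\rho$. With $N_j:=m_j-z_jz_j^\top$, relations (2.3) and (3.3) give
$$\begin{aligned}\log\frac{\det A_{j+1}}{\det A_j}&\ge\log\frac{\gamma_j}{er}+G(A_j+z_jz_j^\top,N_j)\\&\ge\log\frac{\gamma_j}{e\rho^{r}}+G(W_j+v_jv_j^\top,\rho N_j)\\&=\log\frac{\gamma_j}{e\rho^{r}}+\log\frac{\det W_{j+1}}{\det W_j}-\log(1+v_j^\top W_j^{-1}v_j).\end{aligned}$$
Summing over $j<2d$ and using (3.4), we obtain (3.1) with $B=e\rho^{r+1/2}$. Since $4e^2<30$, Lemma 3.1 yields the assertion. ∎

**Theorem 3.4.** Suppose $\operatorname{rk}m(x)\le r\le d$ on $X$, and let $0<\varepsilon\le d$. Then both algorithms satisfy the following bounds.

(i) $k_\varepsilon\le C(d\log r+d\log\log d+d^2/\varepsilon)$. In particular, $k_\varepsilon\le C(d\log d+d^2/\varepsilon)$ for every problem.

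(ii) If $|X^0|\le d$, then $k_\varepsilon\le C(d\log r+d\log^*d+d^2/\varepsilon)$.

*Proof.* (i) Apply Proposition 3.3 and then Lemma 2.6 with $\Gamma=30d^{2r+2}(1+d)^2$.

(ii) Set $p:=\log^*d$, $\bar\rho:=r(2p+1)$ and $b:=\log(30\bar\rho^{2r+2})\ge3$. Any iteration can be regarded as the start of a run, and $|X^k|\le(2p+1)d$ for $k\le2dp$. So we can apply Proposition 3.3 $p$ times in succession, always with $\rho\le\bar\rho$. This gives indices $k(i)\le2di$ for which $y_i:=\log\gamma_{k(i)}$ satisfies
$$y_1\le b+2\log(1+d),\qquad y_{i+1}\le b+2\log(b+y_i).$$

We claim that $y_i\le3b+2\log^{(i)}d$ for $i\le p$. This is clear for $i=1$. If it holds for some $i<p$, then $\lambda:=\log^{(i)}d>1$ and
$$y_{i+1}\le b+2\log\big((4b+2)\lambda\big)\le3b+2\log\lambda.$$
Hence $y_p\le3b+2$. Since $\log(3b+2)=O(\log r+p)$, Lemma 2.6 concludes the proof. ∎

## 4 Lower bound examples

In this section, we construct problems that attain the bounds in (1.2) and (1.3). We make no attempt to optimize constants.

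### 4.1 A class of explicitly solvable discretized problems

The first two examples consist of full-rank points and rank-one points. In both, exactly one full-rank point carries weight at any time.

**Lemma 4.1.** Let $f_1,\dots,f_d$ be an orthonormal basis, and let $J\subset\{1,\dots,d\}$ with $|J|\le d/8$. Let the finite set $Y$ contain points $y$ and $x_i$ ($i\in J$) with
$$d\,m(y)=\sum_ia_if_if_i^\top,\qquad m(x_i)=v_if_if_i^\top,\qquad a_i,v_i>0.$$
Set $v_i:=0$ for $i\notin J$. Then there is a unique $w\in[7/8,1]$ with $\sum_ia_i/\max\{wa_i,v_i\}=d$. Define
$$A:=\sum_i\max\{wa_i,v_i\}f_if_i^\top.$$
If $\operatorname{tr}(A^{-1}m(x))<1$ for all other points $x\in Y$, then $Y$ has a unique optimal design $\xi$. It satisfies $dM(\xi)=A$, and its support consists of $y$ and the $x_i$ with $v_i>wa_i$.

*Proof.* The sum defining $w$ is continuous and strictly decreasing in $w$. It is at most $d$ at $w=1$ and at least $d$ at $w=7/8$.

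Give $y$ the weight $w$, and give $x_i$ the weight $(1-wa_i/\max\{wa_i,v_i\})/d$. These weights sum to one and yield $dM=A$. The leverage of $y$ is $1$, and that of each $x_i$ is at most $1$. So the design is optimal.

Every optimal design has the matrix $A$ and vanishes on the other points. An index outside $J$ then determines the weight of $y$, and this determines the remaining weights. ∎

### 4.2 An example for the algorithm with exchange

The idea is to make the algorithm select and discard the same $d/8$ points about $\log_4d$ times.

Let $d\ge128$ and $n:=\lfloor d/8\rfloor$, and let $N=4^R$ be the largest power of four not exceeding $n$. Split the coordinates into a set $I_1$ of size $n$, a set $I_2$ labelled by $\mu=4,\dots,N-1$, and the remaining set $I_3$. For $4\le\nu\le N$, put
$$p_\nu:=8^\nu/128,\qquad c_\nu:=2^{\nu+1-4^q}\quad\text{where }4^{q-1}<\nu\le4^q.$$
Define full-rank points $y_\nu$ by $d\,m(y_\nu):=\operatorname{diag}(a^\nu)$, where
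$$a^\nu_i:=c_\nu\ \ (i\in I_1),\qquad a^\nu_\mu:=\begin{cases}2/(dp_{\mu+1}),&\mu<\nu,\\2,&\mu=\nu,\\1,&\mu>\nu\end{cases}\ \ (\mu\in I_2),\qquad a^\nu_i:=2^{-\nu}\ \ (i\in I_3).$$
The design space consists of the $y_\nu$ and of rank-one points $x_i$ with $m(x_i):=e_ie_i^\top$ for $i\in I_1$. Let $X^0:=\{y_N\}$.

**Theorem 4.2.** This problem needs $(R-1)n\ge cd\log d$ steps of Algorithm 2.3, with unique optimal designs during these steps. On the same problem, Algorithm 2.2 reaches an exactly optimal design within $d/4$ iterations.

*Proof.* The second assertion holds because $|X|\le d/4$ and every iteration with $\gamma_k>1$ adds a new point.

Call $\nu\ge5$ *critical* if $\nu-1$ is a power of four. There are $R-1$ critical indices. By definition, $c_\nu\le2$ for all $\nu$. For $\nu\ge5$ we have $p_\nu\ge256$ and
$$1/c_\nu=4p_\nu\ \text{ and }\ c_{\nu-1}=2\quad(\nu\text{ critical}),\qquad1/c_\nu\le p_\nu/4\quad(\nu\text{ not critical}).\tag{4.1}$$
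We show that the algorithm moves from $\delta_{y_\nu}$ to $\delta_{y_{\nu-1}}$ in $n+1$ iterations if $\nu$ is critical, and in one iteration otherwise, always with $\gamma_k\ge p_\nu$. This implies the first assertion.

As a first step, we estimate leverages. Let $\nu\ge5$, and let $A\succ0$ be diagonal with $A_{ii}=wa_i^\nu$ outside $I_1$. Write $\ell$ for the corresponding leverage, and let $D_l$ be the contribution of $I_2\cup I_3$ to $w\ell(y_l)$.

For $l=\nu-1$, the coordinate $\mu=\nu-1$ contributes $p_\nu$. For $l<\nu-1$, the coordinates $l\le\mu<\nu$ contribute
$$\frac12\sum_{\mu=l}^{\nu-1}p_{\mu+1}+\frac12p_{l+1}\le\Big(\frac47+\frac1{16}\Big)p_\nu.$$
For every $l$, all remaining coordinates of $I_2\cup I_3$ have $a_i^l/a_i^\nu\le2^{\nu-4}\le p_\nu/128$. Therefore
$$p_\nu\le D_{\nu-1}\le2p_\nu,\qquad D_l\le\tfrac23p_\nu\quad(l\ne\nu-1).\tag{4.2}$$
Moreover, $I_1$ contributes at most $1/(4\min_{i\in I_1}A_{ii})$ to $\ell(y_l)$.

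As a second step, we follow the algorithm from $\xi^k=\delta_{y_\nu}$. Suppose $\nu$ is not critical. By (4.1) and (4.2), the $x_i$ have leverage at most $p_\nu/4$, and the $y_l$ with $l\ne\nu-1$ have leverage at most $(2/3+1/16)p_\nu$. So $y_{\nu-1}$ is selected.

Suppose $\nu$ is critical and the points $x_i$ with $i\in J\subset I_1$ have been added. By Lemma 4.1, they all lie in the support together with $y_\nu$. We have $A_{ii}=1$ on $J$ and $A_{ii}=wa_i^\nu$ elsewhere.

- If $J\ne I_1$, each missing $x_i$ has $w\ell(x_i)=4p_\nu$, while $w\ell(y_l)\le3p_\nu$ for all $l$. So a missing $x_i$ is selected.
- If $J=I_1$, then $w\ell(y_l)\le\frac23p_\nu+\frac14<p_\nu$ for $l\ne\nu-1$. So $y_{\nu-1}$ is selected.

As a third step, we compute the design after $y_{\nu-1}$ is added. The discretization then consists of $y_\nu$, $y_{\nu-1}$ and, for critical $\nu$, all the $x_i$. Apply Lemma 4.1 with $y=y_{\nu-1}$. Since $c_{\nu-1}=2$ in the critical case, we get $w=1$ and $A=\operatorname{diag}(a^{\nu-1})$.

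The ratio $a_i^\nu/a_i^{\nu-1}$ equals $1/2$ on $I_3$. It is at most $2$ on the other coordinates, of which there are at most $d/4$. Hence $\ell(y_\nu)\le7/8$, and the unique optimal design is $\delta_{y_{\nu-1}}$. ∎

### 4.3 An example for the algorithm without exchange

Now every selected point must be new, and all old points must keep leverage at most $1$. We achieve this with full-rank points whose small eigenvalues move slowly through a basis, and with a fresh basis in each of about $\log_4\log d$ phases.

We use the following result [3, 2]. If $n$ is a power of four, then $\mathbb R^n$ has $n/2+1$ mutually unbiased orthonormal bases. This means that $(f^\top f')^2=1/n$ for vectors $f,f'$ from different bases.

Let $d$ be large, and let $n$ be a power of four with $d/128<n\le d/32$. The *phases* are the elements of
$$\mathcal U:=\{2^{4^q}:q\ge3,\ 2^{4^q}\le d^{1/4}\}.$$
Then $|\mathcal U|-1\ge c\log\log d$. Every $U\in\mathcal U$ divides $n$ and satisfies $3+\log U\le U^{1/4}/4$. Choose mutually unbiased bases $F_U$ of $\mathbb R^n$, and split $F_U$ into $U$ blocks of equal size.

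The *stages* are the pairs $(U,j)$ with $1\le j\le U$. We number them $s=1,\dots,S$ by decreasing $U$ and then by increasing $j$. Note that $S\le2d^{1/4}$. For $s=(U,j)$, we define the following objects.

- $b_s:=U^{-1/4+j/(8U)}\in[U^{-1/4},U^{-1/8}]$. These numbers increase with $s$.
- $\Delta_s\preceq I$ is the $n\times n$ matrix that is diagonal in $F_U$. Its eigenvalue on block $u$ is $1$ for $u<j$, and $(u-j+1)/U$ for $u\ge j$.
- $\zeta_s:=(dU^{1/2}b_s/(2b_{s+1}))^{1/2}\in[1,d^{9/16}]$ for $s<S$.
- $\Pi_s$ is the diagonal matrix of size $S-1$ with $\zeta_{s-1}$ at position $s-1$, with $1/\zeta_s$ at position $s$, and with ones elsewhere. Nonexistent positions are ignored.

The matrices $\Pi_s$ serve to enforce the order of the stages. With $d':=d-n-S+1\ge3d/4$, define full-rank points $y_s$ by
$$d\,m(y_s):=b_s(\Delta_s\oplus\Pi_s\oplus I_{d'}).$$
The *rank-one points of stage* $s=(U,j)$ have the matrices $b_sU^{-1/2}ff^\top\oplus0\oplus0$, where $f$ runs through block $j$ of $F_U$. So each phase has $n$ rank-one points. The design space consists of all these points, and $X^0:=\{y_1\}$.

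**Theorem 4.3.** For large $d$, this problem needs $n(|\mathcal U|-1)\ge cd\log\log d$ steps of Algorithm 2.2, with unique optimal designs during these steps.

*Proof.* Say that $X^k$ is *in stage* $s=(U,j)$ if its full-rank points are $y_1,\dots,y_s$ and it contains no rank-one point of a later phase. Assume this with $s<S$.

Let $w$ and $A$ be as in Lemma 4.1, applied to $y_s$ and the rank-one points of phase $U$ in $X^k$. Write $\ell(x):=\operatorname{tr}(A^{-1}m(x))$. Then $\ell(y_s)=1$ and $A\succeq wd\,m(y_s)$, with equality on the second and third summands.

As a first step, we estimate leverages. By the harmonic sum, $\operatorname{tr}\Delta_s^{-1}\le n(2+\log U)$. Unbiasedness then gives $f^\top\Delta_s^{-1}f\le2+\log U$ for all $f\in F_{U'}$ with $U'\ne U$.

For $l\ne s+1$, at most two entries of $\Pi_s^{-1}\Pi_l$ exceed $1$, and they are at most $d^{9/16}$. Consequently,
$$w\ell(x)\le\frac{b_l}{b_s}(3+\log U)\le\frac{b_l}{b_s}\cdot\frac{U^{1/4}}4\tag{4.3}$$
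if $x=y_l$ with $l\ne s+1$, or if $x$ is a rank-one point of a stage $l$ outside phase $U$.

For $l=s+1$, the only entry of $\Pi_s^{-1}\Pi_l$ exceeding $1$ is $\zeta_s^2$. It contributes exactly $U^{1/2}/2$ to $w\ell(y_{s+1})$, and the rest is bounded as in (4.3). Since $b_l/b_s\le U^{1/4}$ for all $l$, we get
$$\tfrac12U^{1/2}\le w\ell(y_{s+1})\le\tfrac34U^{1/2}.\tag{4.4}$$

As a second step, we show that $A_k=A$. If stage $l$ belongs to an earlier phase, then $b_l\le(U^4)^{-1/8}$ and so $b_l/b_s\le U^{-1/4}$. By (4.3), all points of that stage have leverage below $1$.

It remains to treat $y_l$ for $l=(U,j-i)$ with $i\ge1$. Put $\kappa:=b_s/b_l\ge1+i\log U/(8U)$. The matrices $A$, $m(y_l)$ and $m(y_s)$ are diagonal in a common basis. The eigenvalue of $\Delta_s^{-1}\Delta_l$ is $1+i/(u-j+1)$ on block $u\ge j$, and at most $1$ on the other blocks.

In $\ell(y_l)-\ell(y_s)$, we drop the negative terms from the first two summands and use $(t/\kappa-1)_+\le(t-1)_+/\kappa$. This yields
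$$\begin{aligned}wd\kappa\,(\ell(y_l)-1)&\le\frac nU\,i(1+\log U)+2d^{9/16}-d'(\kappa-1)\\&\le\Big(\frac1{16}-\frac3{32}\Big)\frac{id\log U}U+2d^{9/16}.\end{aligned}$$
The right-hand side is negative for large $d$, because $d/U\ge d^{3/4}$. So Lemma 4.1 applies, the optimal design is unique, and $A_k=A$.

As a third step, we identify $x^k$. By (4.4), $\gamma_k>2$. All points covered by (4.3) have $w\ell\le U^{1/2}/4$. Hence $x^k$ is either $y_{s+1}$ or a missing rank-one point of phase $U$, and $X^{k+1}$ is in stage $s$ or $s+1$.

A missing rank-one point of stage $s$ has $w\ell=U^{1/2}$. By (4.4), $y_{s+1}$ is therefore selected only after all rank-one points of stage $s$. So the rank-one points of all phases except possibly the last are added, one per iteration, before stage $S$ is reached. ∎

### 4.4 Two examples with a single output

It remains to account for the terms $d^2/\varepsilon$ and $d\log^*d$.

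**Proposition 4.4.** For $1\le\varepsilon\le d/32$, there is a rank-one problem with $|X^0|=d$ on which both algorithms have $k_\varepsilon\ge d^2/(128\varepsilon)$.

*Proof.* Let $b:=\lfloor d/(4\varepsilon)\rfloor\ge8$. On the $b$-dimensional space of zero-sum vectors in $\mathbb R^{b+1}$, consider the matrices $(e_i-e_j)(e_i-e_j)^\top/2$ for $i<j$. Start from the $b$ edges of a spanning tree. The uniform design has $bM=I$ and is optimal.

Let a design have weights $w_{ij}=w_{ji}$ and at most $b^2/4$ support points. Then
$$\operatorname{tr}M^2=\frac14\sum_i\Big(\sum_{j\ne i}w_{ij}\Big)^2+\frac12\sum_{i<j}w_{ij}^2\ge\frac1{b+1}+\frac2{b^2}.$$
So the eigenvalues $\lambda_i$ of $bM$, which sum to $b$, satisfy $\sum_i(\lambda_i-1)^2\ge1$. The error of the design is therefore
$$\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac14\sum_i\min\{(\lambda_i-1)^2,1\}\ge\frac14.$$
By (2.1), its maximal leverage is at least $e^{1/(4b)}>1+\varepsilon/d$.

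Take the direct sum of $\lfloor d/b\rfloor$ copies, filled up to dimension $d$. By Lemma 2.7, every copy has more than $b^2/4$ support points at termination. Hence $k_\varepsilon\ge\lfloor d/b\rfloor(b^2/4-b)\ge db/16\ge d^2/(128\varepsilon)$. ∎

**Proposition 4.5.** For large $d$, there is a rank-one problem with $|X^0|=d$ that needs $cd\log^*d$ steps of either algorithm.

*Proof.* As a first step, we construct a problem with $R$ rounds. Set $n_R:=8$ and $n_{q-1}:=n_q^22^{n_q}$ for $q=R,\dots,1$. These are powers of two with
$$n_q=8\prod_{s>q}n_s2^{n_s}.\tag{4.5}$$
Let $H^q$ be an orthogonal $n_q\times n_q$ matrix with entries $\pm n_q^{-1/2}$, and put $g_q(v):=2^vn_q$.

Index the standard basis $(p^0_u)$ of $\mathbb R^D$, where $D:=n_0\cdots n_R$, by the tuples $u=(u_0,\dots,u_R)$ with $1\le u_q\le n_q$. Write $u[q\to v]$ for $u$ with $u_q$ replaced by $v$. Define further bases by
$$p^q_u:=\sqrt{g_q(u_q)}\sum_vH^{q-1}_{u_{q-1},v}\,p^{q-1}_{u[q-1\to v]}\qquad(1\le q\le R).\tag{4.6}$$
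The design points are all the $p^q_u$, with $m(p):=pp^\top$, and $X^0$ consists of the $p^0_u$. We show by induction that round $q$ adds exactly the $D$ vectors $p^q_u$.

As a second step, we compute the designs in round $q$. Use coordinates in which the *old* vectors $p^{q-1}_u$ are orthonormal. Call a maximal set of indices differing only in $u_{q-1}$ a *fibre*. A fibre has $n:=n_{q-1}$ old vectors and $n$ orthogonal *new* vectors $p_u^q$, which span the same space. The new vectors have the common squared length $g:=g_q(u_q)$.

Suppose $J$ new vectors of a fibre have been added, and put $w:=(n-J)/(n-J/g)$. Give each old vector the weight $w/D$, and each added vector the weight $(1-w/g)/D$. The fibre then has total weight $n/D$.

The matrix $DM$ is block diagonal over the fibres. Within a fibre, it has eigenvalue $g$ on the span of the added vectors and eigenvalue $w$ on the orthogonal complement. So added vectors have leverage $1$, and missing new vectors have leverage $g/w$. Old vectors have leverage $1$ if $J<n$, and $1/g$ if $J=n$.

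For $s\ge q$, vectors $p^s_u$ with different $u_s$ lie in spans of disjoint sets of fibres. For $1\le s<q$, the same holds for different $u_{s-1}$, by inverting (4.6). Therefore
$$\ell(p^{s+1}_u)=\frac{g_{s+1}(u_{s+1})}{n_s}\sum_v\ell(p^s_{u[s\to v]})\qquad(q\le s<R),\tag{4.7}$$
$$\ell(p^{s-1}_u)=\frac1{g_s(u_s)n_{s-1}}\sum_v\ell(p^s_{u[s-1\to v]})\qquad(1\le s<q).\tag{4.8}$$
By (4.8), all vectors $p_u^s$ with $s<q-1$ have leverage below $1$. The support of our design lies in the previous support together with the point just added. Hence the design is optimal on $X^k$ for both algorithms.

It is also unique, because the matrices of the points of $X^k$ with leverage $1$ are linearly independent. This is clear in a fibre with $J=n$. If $J<n$, the diagonal of a vanishing linear combination shows that all old vectors have the same coefficient. Applying the combination to a missing new vector shows that this coefficient is zero. The other coefficients then vanish too.

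As a third step, we identify the selected point. Assume that at most one fibre is partly filled, and let $\lambda\ge2n_q$ be the largest leverage of a missing new vector. The terms of $\sum_v\ell(p^q_{u[q\to v]})$ come from different fibres. Untouched fibres contribute distinct values $2^vn_q\le\lambda$, and so at most $2\lambda$ in total. A partly filled fibre contributes at most $\lambda$, and full fibres contribute at most $n_q$ in total. So the sum is at most $4\lambda$.

By (4.7) and (4.5), all vectors of later rounds have leverage at most $\lambda/2$. Thus a missing new vector is selected, and $\gamma_k=\lambda>2$. Once a fibre is begun, the leverage of its missing vectors strictly exceeds its previous value $g$, which was maximal. So the fibre is finished before another is begun, and our assumption persists.

The problem thus needs $RD$ steps. Since $D\le n_0^2$ and $2n_{q-1}\le e^{2n_q}$, the largest $R$ with $D\le d$ satisfies $R\ge\log^*d-C$. Lemma 2.7, applied to $\lfloor d/D\rfloor$ copies filled up to dimension $d$, gives at least $Rd/2$ steps. ∎

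### 4.5 The worst-case iteration numbers

**Theorem 4.6.** For all sufficiently large $d$, all $1\le r\le d$ and all $1\le\varepsilon\le d$, the relations (1.2) and (1.3) hold.

*Proof.* The upper bounds are Theorems 3.2 and 3.4. For the lower bounds, it suffices to attain each summand separately.

Theorem 4.3, Theorem 4.2 and Proposition 4.5 give $d\log\log d$, $d\log d$ and $d\log^*d$, respectively. Proposition 4.4 gives $d^2/\varepsilon$ for $\varepsilon\le d/32$. For larger $\varepsilon$, that term is $O(d)$.

For $r\ge128$, take the direct sum of $\lfloor d/r\rfloor$ copies of the $r$-dimensional problem from Theorem 4.2, filled up to dimension $d$. Its matrices have rank at most $r$, and $|X^0|\le d$. By Lemma 2.7, it needs $cd\log r$ steps. For $r<128$, that term is $O(d)$. ∎

The delay is not caused by the stopping rule. It also occurs in the criterion values.

**Corollary 4.7.** Let $d$ be large. Set $L:=\log\log d$ for Algorithm 2.2 and $L:=\log d$ for Algorithm 2.3. Then every problem satisfies
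$$h_k\le Cd^2/k\qquad(k\ge CdL),$$
and some problem satisfies $h_k\ge cdL$ for all $k\le cdL$.

*Proof.* The errors decrease, and $h_{k_\varepsilon}\le\varepsilon$ by (2.1). Let $C_0$ be such that $k_\varepsilon\le C_0(dL+d^2/\varepsilon)$ for $0<\varepsilon\le d$. For $k\ge2C_0dL$, the choice $\varepsilon:=2C_0d^2/k$ gives $k_\varepsilon\le k$. This proves the first assertion.

If a problem needs $N$ steps, then (2.2) gives $h_k\ge(N-k)(\log2-\frac12)$ for $k\le N$. So the second assertion follows from Theorems 4.2 and 4.3. ∎

Two cases remain open. We do not claim sharpness for $\varepsilon<1$. Also, for Algorithm 2.2 with $r\ge3$ outputs and $|X^0|\le d$, Theorems 3.2 and 3.4, Proposition 4.5 and direct sums of the problem from Theorem 4.3 only place the $\varepsilon$-independent term between the orders $d(\log^*d+\log\log r)$ and $d(\log^*d+\min\{\log r,\log\log d\})$.
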